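# Logarithm-Free Covariance Estimation from Dependent Log-Concave and Sub-Weibull Samples Under a Scalar Chernoff Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-concave distribution on $\mathbb R^n$ needs only $O(n)$ independent samples for covariance estimation. We show that independence can be replaced by one scalar condition: every bounded sample average obeys the Chernoff bound of $M$ independent samples. Under this condition, the sample covariance matrix of a log-concave distribution has expected relative error $O(\sqrt{n/M}+n/M)$ in spectral norm, which is optimal. More generally, for sub-Weibull marginals of any fixed order, it satisfies the dimension-free bound known for $M$ independent samples. If the marginals have only $q>4$ moments, we obtain the same bound with an extra factor $(\log\log 16r)^2$ in its second term, where $r$ is the effective rank. The condition holds with $M=m/\|B\|$ for arbitrary memoryless functions of $m$ linearly-correlated Gaussian vectors with correlation matrix $B$. No smoothness or mixing is required.

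## I. Introduction

Array processors and risk models are built on estimated covariance matrices, and their data are rarely independent or Gaussian. A standard model for such data passes a correlated Gaussian signal through a memoryless nonlinearity, which can produce any marginal distribution.

For independent samples the theory is mature. Kannan, Lovász and Simonovits [3] asked how many samples a convex body in $\mathbb R^n$ requires. Bourgain [4] and Rudelson [5] obtained $O(n)$ up to logarithms. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [6] removed the logarithms for all log-concave distributions. After further work [7], [8], Tikhomirov [9] reached the optimal rate under $q>4$ moments, and Abdalla and Zhivotovskiy [10] made his bound dimension-free.

For correlated samples, Cui, Zhang and Liu [1] proved a logarithm-free bound in the Gaussian model $Y=X\Lambda$ and asked for extensions to sub-Gaussian, heavy-tailed and log-concave distributions. They later treated linear mixtures of independent sub-Gaussian vectors [2]. For nonlinear data, matrix Bernstein inequalities hold under mixing or Markov assumptions [11]–[13], but they lose logarithmic factors. The logarithm-free results that we know modify the estimator, or need light tails or concentration of the joint law; see, e.g., [14], [15].

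The proofs in [6] and [9] condition on part of the sample and treat the rest as fresh. This fails under correlation, because neighboring samples can have inner product of order $n$ instead of $\sqrt n$. We therefore ask:

*Do $O(n)$ samples still suffice when the data are both non-Gaussian and dependent? Which consequence of independence is really needed?*

We show that the scalar Chernoff bound is enough for log-concave distributions. The same is true for sub-Weibull marginals, with the usual term for the largest sample norm. In particular, suppose the samples are arbitrary memoryless functions of linearly-correlated Gaussian vectors with correlation matrix $B$, and have a common log-concave law. Then $O(\|B\|n/\varepsilon^2)$ samples give expected relative error $\varepsilon\le1$. Under $q>4$ moments alone, we fall short of the independent bound by a squared iterated logarithm in one term.

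Section II formulates the problem. Section III gives the results and examples, and Section IV concludes. The key estimate is proved in the appendices.

## II. Problem Formulation

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mu(f)=\int f\,d\mu$. Samples $y_1,\dots,y_m\in\mathbb R^n$ enter only through their empirical measure $\hat\mu=\frac1m\sum_i\delta_{y_i}$. We allow $\hat\mu$ to be any random probability measure.

**Definition 1** (Chernoff condition). The random measure $\hat\mu$ has *effective size* $M\ge1$ with respect to a probability measure $\mu$ if
$$\mathbb E\exp\big(M\hat\mu(f)\big)\le\mu(e^f)^M\quad\text{for all bounded measurable }f.\tag{1}$$

For $M$ independent samples, (1) is an equality. The condition implies $\mathbb E\hat\mu=\mu$, as is seen by differentiating at $f=0$. It is preserved when a measurable map is applied to the samples.

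We estimate $\Sigma=\int zz^Td\mu\ne0$ by $\hat\Sigma=\int zz^Td\hat\mu$. When $\mu$ is centered, $\Sigma$ is its covariance matrix. Put
$$r=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|},\qquad W=\mathbb E\max_{i\le\lceil M\rceil}|z_i|^2,$$
where the $z_i$ are independent with law $\mu$. We use one of two assumptions, each for all $u\in\mathbb R^n$:
$$\|\langle u,\cdot\rangle\|_{L_q(\mu)}\le Lq^{1/\alpha}\|\langle u,\cdot\rangle\|_{L_2(\mu)}\quad\text{for all }q\ge2,\tag{2}$$
$$\|\langle u,\cdot\rangle\|_{L_q(\mu)}\le L\|\langle u,\cdot\rangle\|_{L_2(\mu)}\quad\text{for one }q>4.\tag{3}$$
Here $L\ge1$ and $0<\alpha\le1$. Assumption (2) says that the marginals are *sub-Weibull*. For comparison we recall the independent case, which our proofs do not use.

**Proposition 1** ([10]). *Let $\hat\mu$ be the empirical measure of $M$ independent samples from a centered $\mu$ satisfying (3). Then*
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C_{q,L}\Big(\|\Sigma\|\sqrt{\frac rM}+\frac WM\Big).$$

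Below, $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. Constants $C$ may change from line to line. Within a proof, they depend only on the parameters shown in the statement.

## III. Covariance Matrix Estimation Under the Chernoff Condition

As in [4], [6], we separate moderate projections from large ones. The large ones are the difficulty, and we treat them first.

### A. Energy of the Large Projections

In this subsection the probability space $(\Omega,\mathbb P)$ is finite, $\mu$ has finite support, and (1) holds. Fix an event $\mathcal E$ with $\mathbb P(\mathcal E)=e^{-t}$.

Draw $\omega$ from $\mathbb P(\cdot\mid\mathcal E)$, and then draw one point $z$ from $\hat\mu_\omega$. Write $\mathbf E$ and $\mathbf P$ for this experiment. Call a random variable $U$ a *message* if it is conditionally independent of $z$ given $\omega$. Write $\mathbf E_0$ for expectation when $z$ is instead drawn from $\mu$, independently of everything else.

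**Lemma 1.** *For every message $U$ and every bounded $f=f(U,z)$,*
$$I(z;U)\le\mathbf E\,D(\mathbf P_{z|U}\,\|\,\mu)\le\frac{I(\omega;U)+t}{M},\tag{4}$$
$$\mathbf Ef\le\frac{I(\omega;U)+t}{M}+\mathbf E_0(e^f-1).\tag{5}$$

*Proof.* For any law $\nu$ on $\Omega$, the Donsker–Varadhan formula and (1) give
$$\mathbb E_\nu\,\hat\mu(f)\le D(\nu\|\mathbb P)/M+\log\mu(e^f).$$
Let $\nu$ be the law of $\omega$ given $U$. Its average divergence from $\mathbb P$ is $I(\omega;U)+t$. Optimizing over $f$ gives the second inequality of (4). The first holds for any reference measure. Using $\log y\le y-1$ gives (5). ∎

For $\tau\ge2$ define
$$\mathcal P_\tau=\max_{|v|=1}\int\langle v,z\rangle^2\,\mathbf 1\{|\langle v,z\rangle|\ge\tau\}\,d\hat\mu(z).$$

**Theorem 1.** *In the finite setting above, suppose that $|z|^2\le R$ on the support of $\mu$. Suppose also that, for some $q>4$,*
$$\mu(|\langle u,\cdot\rangle|^q)\le1\quad\text{for all unit }u.\tag{6}$$
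*Put $\kappa=\tau^{-2}+R/M$.*

*(a) We have*
$$\mathbb E\,\mathcal P_\tau\le C_q\Big(\kappa+\frac RM\big(\log\log(16+R/\tau^2)\big)^2\Big).$$

*(b) Suppose in addition that $q=5$ and that, for some $0<\alpha\le1$,*
$$\mu(|\langle u,\cdot\rangle|\ge s)\le2e^{-s^\alpha}\quad\text{for all unit }u\text{ and }s>0.\tag{7}$$
*If $t\le(M\kappa)^{\alpha/8}$, then $\mathbb E[\mathcal P_\tau\mid\mathcal E]\le C_\alpha\kappa$.*

*Proof.* See Appendix A. ∎

*Remark 1 (Method).* The points with large projections are selected by the data, so (1) does not apply to them directly. We reveal a sequence of messages about the sample. Each one restores a data-processing inequality for the points selected at one more dyadic scale. To sum over the scales without loss, we apply that inequality twice to a pair of resampled points. The cost of each scale is then charged to a separate part of the spectrum of a conditional covariance matrix.

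*Remark 2 (Related ideas).* Concave envelopes are a known tool for strong data-processing inequalities [23]. Low-information decompositions with small conditional covariance appear in [24], and chaining with mutual information appears in [25]. Our spectral splitting is inspired by van Handel's chaining treatment of Rudelson's inequality [26]. The Gaussian perturbations below follow the PAC-Bayesian method [27], [10].

### B. Error Bounds for the Sample Covariance Matrix

The main result needs no finiteness assumption.

**Theorem 2.** *Let $\hat\mu$ have effective size $M$ with respect to $\mu$.*

*(a) Under (2),*
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C_{\alpha,L}\Big(\|\Sigma\|\sqrt{\frac rM}+\frac WM\Big).\tag{8}$$
*If also $|z|^2\le\rho\|\Sigma\|$ for $\mu$-almost every $z$, then with probability at least $1-\exp(-\rho^{\alpha/8})$,*
$$\|\hat\Sigma-\Sigma\|\le C_{\alpha,L}\|\Sigma\|\Big(\sqrt{\frac\rho M}+\frac\rho M\Big).\tag{9}$$

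*(b) Under (3),*
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C_{q,L}\Big(\|\Sigma\|\sqrt{\frac rM}+\frac WM(\log\log16r)^2\Big).\tag{10}$$

*Proof.* **1) Reduction.** Put $R=2W$ and $\ell=\lceil M\rceil$. Let $Z=\max_{i\le\ell}|z_i|^2$ and $\pi_u=\mu(|z|^2>u)$. For $u\ge R$,
$$\frac{\ell\pi_u}{1+\ell\pi_u}\le\mathbb P(Z>u)\le\frac12,$$
so $\ell\pi_u\le2\mathbb P(Z>u)$. Integration gives $\mu(|z|^2\mathbf 1\{|z|^2>R\})\le2W/M$. Replacing $z$ by $z\mathbf 1\{|z|^2\le R\}$ therefore changes the expected error by at most $4W/M$.

Next partition the ball $\{|z|^2\le R\}$ into finitely many small cells, and move each point to the $\mu$-barycenter of its cell. Now $\hat\mu$ lies in a finite-dimensional simplex. Partition that simplex into finitely many small cells, and replace $\hat\mu$ by its conditional mean given its cell. These operations change $\|\hat\Sigma-\Sigma\|$ by a uniformly small amount. By Jensen's inequality, they preserve (1) and do not increase the moments of $|\langle u,z\rangle|$ or $|z|$.

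By Minkowski's inequality, the original law satisfies $\mu(|z|^4)^{1/2}\le C\operatorname{tr}\Sigma$. Divide $z$ by $C\|\Sigma\|^{1/2}$ with $C$ large, rescale $R$ accordingly, and keep the original value of $r$. We are now in the finite setting, with (6) and $\mu(|z|^4)\le r^2$. Under (2), we also have $q=5$ and (7).

**2) Moderate projections.** For now take $\mathcal E=\Omega$, so $t=0$. Put $\tau^2=\max(4,\sqrt{M/r})$. Choose a unit vector $v(\omega)$ and a sign $\epsilon(\omega)$ such that
$$\|\hat\Sigma-\Sigma\|=\epsilon\,v^T(\hat\Sigma-\Sigma)v.$$
Let $v'=v+g'/\sqrt r$ and $v''=v+g''/\sqrt r$, where $g',g''$ are independent standard Gaussian vectors. The message $U=(\epsilon,v',v'')$ has $I(\omega;U)\le r+\log2$. Set
$$F=\epsilon\langle v',z\rangle\langle v'',z\rangle=\epsilon(x+\gamma')(x+\gamma''),\qquad x=\langle v,z\rangle.$$
Then $\mathbf E\|\hat\Sigma-\Sigma\|=\mathbf EF-\mathbf E_0F$. The variables $\gamma',\gamma''$ have fourth moments at most $3$ under both laws, and $\mathbf E_0F^2\le32$.

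Let $\bar F$ be $F$ clipped to $[-3\tau^2,3\tau^2]$. Apply (5) to $f=\bar F/(3\tau^2)$, using $e^f-1\le f+f^2$ and $t\le r$. This gives
$$\mathbf E\bar F-\mathbf E_0\bar F\le C(\tau^2r/M+\tau^{-2}).$$
Also $\mathbf E_0|F-\bar F|\le32\tau^{-2}$. Since $|F|\le2x^2+\gamma'^2+\gamma''^2$,
$$|F-\bar F|\le2x^2\mathbf 1\{|x|\ge\tau\}+\tau^{-2}(\gamma'^2+\gamma''^2)^2.$$
Combining these estimates,
$$\mathbf E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{r/M}+r/M\big)+2\,\mathbf E\,\mathcal P_\tau.\tag{11}$$

**3) Expectation bounds.** We have $\kappa\le\sqrt{r/M}+R/M$, and $r\|\Sigma\|\le W$ in the original units. Thus (11) and Theorem 1(b) give (8).

For (10), the inequality $W\le(\ell\,\mu(|z|^4))^{1/2}$ for the original law gives $R/\tau^2\le3r^{3/2}$ after rescaling. Now use Theorem 1(a).

**4) Tail bound.** Here no truncation is needed, and $\rho\ge1$. Repeat the argument with both $r$ and $R$ replaced by $\rho$. Since $|z|^2\le\rho$ always, step 2 remains valid for every event $\mathcal E$ with $t\le\rho^{\alpha/8}$. So does Theorem 1(b), because $M\kappa\ge\rho$.

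The conditional mean of the error on every such event is therefore at most the right side of (9). Hence the event on which (9) fails has probability less than $\exp(-\rho^{\alpha/8})$. ∎

**Corollary 1** (Log-concave samples). *Let $\mu$ be a centered log-concave distribution on $\mathbb R^n$ with invertible covariance $\Sigma$. If $\hat\mu$ has effective size $M$ with respect to $\mu$, then*
$$\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_n\|\le C\Big(\sqrt{\frac nM}+\frac nM\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Assume $\Sigma=I_n$. Borell's lemma gives (2) with $\alpha=1$ and an absolute $L$. Paouris' inequality [21] states that $\mu(|z|\ge Cs\sqrt n)\le e^{-s\sqrt n}$ for $s\ge1$. Hence
$$W\le C(n+\log^2 2M)\le C(n+\sqrt M).$$
Apply (8). ∎

### C. Examples

**Example 1** (Independent samples and sampling without replacement). Here $M=m$. For sampling without replacement from a finite population, this is Hoeffding's comparison theorem [19, Theorem 4]. For independent samples, Corollary 1 recovers the rate of [6].

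**Example 2** (Functions of correlated Gaussian samples). Let $g_1,\dots,g_m$ be jointly Gaussian centered vectors of any dimensions. Suppose that, for some $1\le p\le m$,
$$\operatorname{Cov}(g_1,\dots,g_m)\preceq p\operatorname{diag}(\operatorname{Cov}g_1,\dots,\operatorname{Cov}g_m).$$
Chen, Dafnis and Paouris [17, Theorem 1], in a line of work that includes [16], proved that
$$\mathbb E\prod_if_i(g_i)\le\prod_i\big(\mathbb Ef_i(g_i)^p\big)^{1/p}\quad\text{for all measurable }f_i\ge0.\tag{12}$$
Let $y_i=\phi_i(g_i)$ for arbitrary measurable maps $\phi_i$, and let $\mu$ be the average of the laws of the $y_i$. Take $f_i=e^{f\circ\phi_i/p}$ and use the arithmetic–geometric mean inequality. This gives (1) with $M=m/p$.

In the model of [1], the $g_i$ are the columns of $X\Lambda$. If $B=\Lambda^T\Lambda$ has unit diagonal, we may take $p=\|B\|$. For $B_{ij}=\theta^{|i-j|}$ with $0<\theta<1$, we have $\|B\|\le(1+\theta)/(1-\theta)$. So whenever the $y_i$ have a common centered log-concave law,
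$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\frac{1+\theta}{1-\theta}\cdot\frac nm}+\frac{1+\theta}{1-\theta}\cdot\frac nm\Big)\|\Sigma\|.$$
This matches the Gaussian bound of [1, Example 2] up to an absolute constant. For general $B$, our leading term has $\sqrt{m\|B\|}$ where the Gaussian bound has the possibly smaller $\|B\|_F$.

If the $y_i$ are identically distributed polynomials of degree at most $d$ in the $g_i$, then Gaussian hypercontractivity gives (2) with $L=1$ and $\alpha=\min(1,2/d)$. Thus (8) also covers polynomial features.

**Example 3** (Non-Gaussian sources of dependence). Suppose the samples are functions of independent inputs, and each input is used by at most $p\le m$ samples. Finner's inequality [18] is the analogue of (12), so $M=m/p$.

Next consider a stationary reversible Markov process $(x_s)$ with law $\pi$. Suppose its Dirichlet form $\mathcal D$ satisfies $\operatorname{Ent}_\pi(g^2)\le c\,\mathcal D(g,g)$. The Feynman–Kac estimate [20] and the entropy inequality give
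$$\frac1T\log\mathbb E\,e^{\int_0^TV(x_s)ds}\le\sup_{\pi(g^2)=1}\{\pi(Vg^2)-\mathcal D(g,g)\}\le\frac1c\log\pi(e^{cV}).$$
For $T\ge c$, the occupation measure of any vector-valued function of the process therefore has effective size $T/c$.

**Example 4** (Repeated samples). Repeat each of $M$ independent standard Gaussian vectors $p$ times. This is Example 2 with $\|B\|=p$. The error has exact order $\sqrt{n/M}+n/M$ [22], so Corollary 1 cannot be improved.

**Example 5** (Geometric mixing is not enough). Let $y_1\sim\mathcal N(0,I_n)$. At each step, repeat the last sample with probability $1/2$, and otherwise draw a fresh one. The chain has Gaussian marginals, is geometrically mixing, and has $\mathbb Ey_iy_j^T=2^{-|i-j|}I_n$.

Its longest run has expected length of order $\log m$, so $\mathbb E\|\hat\Sigma\|\ge cn(\log m)/m$. The sample covariance matrix therefore needs order $n\log n$ samples. Hence (1) cannot be replaced by geometric mixing or by decay of the autocorrelations.

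## IV. Conclusion

For sub-Weibull marginals, and in particular for log-concave distributions, the scalar Chernoff bound of $M$ independent samples implies their logarithm-free covariance bound. This answers the log-concave question of [1] for samples whose dependence is induced by an arbitrary Gaussian correlation, with the optimal dependence on $\|B\|$. We do not know whether the iterated logarithm in (10) is necessary under (1) and (3) alone.

## Appendix A: Proof of Theorem 1

We use two facts, both proved in Appendix B.

**Fact 1** (Stabilization). *Let $\omega,\xi$ be finite-valued random variables, let $v=v(\omega)\in\mathbb R^n$, and let $h,s>0$. There is a finite-valued $U$, conditionally independent of $\xi$ given $\omega$, such that*
$$I(\omega;U)\le h\,\mathbf E\big|\mathbf E[v|U]-\mathbf Ev\big|^2+s\,I(\xi;U).\tag{13}$$
*Moreover, the following hold conditionally on each value of $U$.*

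*(i) $\operatorname{Cov}(v)\preceq I_n/(2h)$.*

*(ii) $\operatorname{Var}(\mathbf E[f(\xi)|\omega])\le\operatorname{Var}(f(\xi))/s$ for every $f$.*

*(iii) Let $U'$ be finite-valued and conditionally independent of $\xi$ given $\omega$. If $\xi'$ is a conditionally independent copy of $\xi$ given $U'$, then $I(\xi;\xi')\le I(\omega;U')/s^2$.*

**Fact 2** (Spectral summation). *Let $\Gamma_1,\dots,\Gamma_N$ be integrable positive semidefinite random matrices, adapted to a filtration $(\mathcal F_k)$, with $\mathbf E[\Gamma_{k+1}|\mathcal F_k]\succeq\Gamma_k$. Let $\theta_k$ be numbers with $0<\theta_{k+1}\le\theta_k/2$. Then, for an absolute constant $C_0$,*
$$\sum_{k<N}\mathbf E\sum_{\lambda}\min\big(\sqrt{\lambda\theta_k},\,\lambda^2/\theta_k\big)\le C_0\,\mathbf E\operatorname{tr}\Gamma_N,$$
*where the inner sum runs over the eigenvalues of $\Gamma_k$, with multiplicity.*

Let $v(\omega)$ attain the maximum in $\mathcal P_\tau$, and put $x=\langle v,z\rangle$. We must bound $\mathbf E\,x^2\mathbf 1\{|x|\ge\tau\}$. Steps 1–3 serve both parts of the theorem.

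**1) Scales and messages.** Fix an integer $N\ge1$. For $1\le k\le N$ put
$$\tau_k=2^{N-k}\tau,\qquad h_k=\frac{M\kappa\log\tau_k}{\tau_k^2}.$$
Since $\tau\ge2$, we have $2\le h_{k+1}/h_k\le4$. We assume $t\le h_1$, and will check this whenever $N$ is chosen.

Let $a=\tau_k\operatorname{sign}x$ if $\tau_k\le|x|<2\tau_k$, and let $a=0$ if there is no such $k$. Define
$$T=\mathbf Ea^2,\qquad a_k=a\mathbf 1\{|a|\ge\tau_k\},\qquad\xi_k=(z,a_k).$$
The range $\tau\le|x|<2\tau_1$ contributes at most $4T$ to $\mathbf Ex^2$.

Put $c=(q-4)/2$ and $K=\max(3,40/c)$. We construct messages $U_1,\dots,U_N$ in order, and write $\mathcal F_k=\sigma(U_1,\dots,U_k)$. Conditionally on $\mathcal F_{k-1}$, apply Fact 1 to $(\omega,\xi_k)$ with $h=h_k$ and $s=M/K$. Generate the resulting $U_k$ from $\omega$ and the earlier messages, using fresh randomness. Then $z$ is conditionally independent of all the messages given $\omega$.

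Put $v_k=\mathbf E[v|\mathcal F_k]$ for $0\le k\le N$, and $v_{N+1}=v$. Let $d_k=v_k-v_{k-1}$ and $w_k=\mathbf E|d_k|^2$. The increments are orthogonal, so $\sum_kw_k\le1$.

Suppose a random vector $d$ depends only on $\omega$ and the messages, and has $\mathbf E[d|\mathcal F_k]=0$. Suppose $\zeta$ depends only on $\xi_k$ and $\mathcal F_k$. In the expectation of $\langle d,\zeta\rangle$, we may replace $\zeta$ by $\mathbf E[\zeta|\omega,\mathcal F_k]-\mathbf E[\zeta|\mathcal F_k]$. Fact 1(ii), applied to each coordinate, then gives
$$\mathbf E\langle d,\zeta\rangle\le\Big(\frac KM\,\mathbf E|d|^2\,\mathbf E|\zeta|^2\Big)^{1/2}.\tag{14}$$
The same bound holds conditionally on $\mathcal F_k$.

**2) Information budget.** Put $J_k=I(\omega;\mathcal F_k)+t$. For $l\le k$, the variable $\xi_l$ is a function of $\xi_k$. Summing (13) with the chain rule therefore gives
$$J_k\le t+\sum_{l\le k}h_lw_l+\frac MK\,I(\xi_k;\mathcal F_k).$$
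By (4), $I(\xi_k;\mathcal F_k)\le J_k/M+H(a_k)$. Hence
$$J_k\le2\Big(t+\sum_{l\le k}h_lw_l+\frac MKH(a_k)\Big).$$

Bound $H(a_k)$ by its cross-entropy with the law that puts mass $\tau_l^{-5}$ at each of $\pm\tau_l$, for $l\le k$, and the remaining mass at $0$:
$$H(a_k)\le5\sum_{l\le k}\mathbf P(|a|=\tau_l)\log\tau_l+3\tau_k^{-5}.$$
We have $M\log\tau_l=h_l\tau_l^2/\kappa$, $\sum_{k\ge l}h_l/h_k\le2$, and $\tau^{-2}\le\kappa$. Therefore $\sum_kMH(a_k)/h_k\le10T/\kappa+3$, and
$$\sum_{k\le N}\frac{J_k}{h_k}\le10+\frac{20T}{K\kappa}.\tag{15}$$

**3) Removing the revealed part of $v$.** Let $\mathcal B_k$ be the event $|\langle v_k,z\rangle|>\tau_k/2$. Apply (5) with $f=c(\log\tau_k)\mathbf 1_{\mathcal B_k}$. By (6), $\mathbf E_0(e^f-1)\le2^q\tau_k^{c-q}\le2^q\tau_k^{-4}$. Hence
$$\tau_k^2\,\mathbf P(\mathcal B_k)\le\frac{\kappa J_k}{c\,h_k}+C\tau_k^{-2}.$$
By (15) and the choice of $K$, these terms sum to at most $T/2+C\kappa$.

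Let $b_k=a\mathbf 1\{|a|=\tau_k\}\mathbf 1_{\mathcal B_k^c}$. Then $b_k^2\le2b_k\langle v-v_k,z\rangle$, and
$$T\le\sum_k\mathbf Eb_k^2+\sum_k\tau_k^2\,\mathbf P(\mathcal B_k).$$
It follows that
$$T\le4S+C\kappa,\qquad S=\sum_{1\le l<j\le N+1}\mathbf E\langle d_j,b_lz\rangle.\tag{16}$$
The $b_l$ have disjoint supports. For $l\le k$, each $b_l$ depends only on $\xi_k$ and $\mathcal F_k$.

**4) Proof of part (a).** Take $\mathcal E=\Omega$, so $t=0$. We may assume $\tau\le\sqrt R$. Let $N$ be the largest integer with $\tau_1\le\sqrt R$.

We use the Rademacher–Menshov decomposition. Bisect $\{1,\dots,N+1\}$ recursively, in $\lceil\log_2(N+1)\rceil$ generations. Each pair $l<j$ is separated by exactly one bisection. For a bisection with left part $\mathcal I$ and right part $\mathcal J$, apply (14) with
$$k=\max\mathcal I,\qquad d=\sum_{j\in\mathcal J}d_j,\qquad\zeta=\sum_{l\in\mathcal I}b_lz.$$
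By Cauchy–Schwarz, each generation contributes at most $\sqrt{KRT/M}$ to $S$. Then (16) gives
$$T\le C\kappa+C\,\frac RM\log^2(N+1),$$
which proves (a).

**5) Part (b): the largest scales.** Enlarge $R$ to $M\kappa$, keeping $\kappa$ fixed. We may assume $R\ge4$, since otherwise $|x|<\tau$. Put
$$\delta=\alpha/8,\qquad A=R^{\delta/2},$$
so that $t\le R^\delta$.

Fix $\sigma\in[\tau,\sqrt R]$ and let $s=\sigma^{1-\delta}$. For a standard Gaussian vector $g$, the message $U=v+sg/\sqrt R$ has $I(\omega;U)\le R/(2s^2)$. Write $y=\langle U,z\rangle=x+\gamma$. Given $(\omega,z)$, the variable $\gamma$ is centered Gaussian with variance at most $s^2$. Take
$$f=\frac{\min(y^2,\sigma^{2+2\delta})}{16s^2}\,\mathbf 1\{|y|\ge\sigma\}.$$
Since $|y|\ge|x|$ with conditional probability at least $1/2$,
$$\mathbf E\,x^2\mathbf 1\{\sigma\le|x|<\sigma^{1+\delta}\}\le32s^2\,\mathbf Ef.$$

Always $f\le\sigma^{\alpha/2}$. If $f>0$ and $|x|<\sigma/2$, then $|\gamma|\ge\sigma/2$ and $f\le\gamma^2/(4s^2)$. By (7),
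$$\mathbf E_0(e^f-1)\le2e^{\sigma^{\alpha/2}-(\sigma/2)^\alpha}+2e^{-\sigma^{2\delta}/32}\le C\sigma^{-4}.$$
Since $s^2t\le R$, inequality (5) gives
$$\mathbf E\,x^2\mathbf 1\{\sigma\le|x|<\sigma^{1+\delta}\}\le C(R/M+\sigma^{-2})\le C\kappa.$$
Because $\sqrt R=A^{1/\delta}$, a number of such intervals depending only on $\alpha$ covers $[\max(A,\tau),\sqrt R]$. This whole range therefore contributes at most $C\kappa$.

**6) Part (b): the remaining scales.** We may assume $\tau\le A$. Let $N$ be the largest integer with $\tau_1\le A$. Then
$$R^\delta\le R^{1-\delta}\log2\le h_1\le h_k\le R,$$
so $t\le h_1$. It remains to prove $T\le C\kappa$.

Put $\zeta_k=\sum_{l\le k}b_lz$. Then $|\zeta_k|^2\le A^2R$ and
$$S=\sum_{k\le N}\mathbf E\langle d_{k+1},\zeta_k\rangle.$$
By (14), the term $k=N$ is at most $\sqrt{K\kappa T}$.

For a constant $K'\ge1$ chosen below, define
$$\Gamma_k=\mathbf E[\zeta_k\zeta_k^T|\mathcal F_k],\qquad\beta_k=\frac{K'R^2}{h_k},\qquad\theta_k=\frac{\beta_k}M.$$
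Note that $R\le\beta_k\le K'R^2$. The matrices $\zeta_k\zeta_k^T$ increase with $k$, so Fact 2 applies, and $\mathbf E\operatorname{tr}\Gamma_N\le RT$.

Let $Q_k$ be the spectral projection of $\Gamma_k$ onto the eigenvalues at most $\theta_k$. Let $\varrho_k$ be the density of $\mathbf P_{z|\mathcal F_k}$ with respect to $\mu$, and put $\chi_k=\mathbf 1\{\varrho_k(z)\le e^{A^2+1}\}$. For $k<N$, split
$$\zeta_k=(I_n-Q_k)\zeta_k+(1-\chi_k)Q_k\zeta_k+\chi_kQ_k\zeta_k.\tag{17}$$
We bound the contributions of these three terms to $S$.

*Large eigenvalues.* Condition on $\mathcal F_k$, and let $e$ be a unit eigenvector of $\Gamma_k$ with eigenvalue $\lambda>\theta_k$. By Fact 1(i), $\langle d_{k+1},e\rangle$ has conditional variance at most $1/h_k$. So (14) gives
$$\mathbf E[\langle d_{k+1},e\rangle\langle\zeta_k,e\rangle\,|\,\mathcal F_k]\le\sqrt{\frac{K\lambda}{Mh_k}}=\sqrt{\frac K{K'}}\,\frac{\sqrt{\lambda\theta_k}}R.$$
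By Fact 2, the total contribution is at most $C_0\sqrt{K/K'}\,T$. Fix $K'$ so that this is at most $T/8$.

*Points of high conditional density.* The function $y\log y-y+1$ is nonnegative, and is at least $A^2y$ for $y>e^{A^2+1}$. Thus (4) gives $\mathbf E(1-\chi_k)\le J_k/(MA^2)$. By (14), the $k$th contribution is at most
$$\Big(w_{k+1}\frac{KRJ_k}{M^2}\Big)^{1/2}\le\Big(w_{k+1}K\kappa^2\frac{J_k}{h_k}\Big)^{1/2}.$$
By Cauchy–Schwarz and (15), these sum to at most $C\sqrt{\kappa^2+\kappa T}$.

*Small eigenvalues.* Put $\eta=\chi_kQ_k\zeta_k$ and
$$\Delta_k=\mathbf E\big|\mathbf E[\eta|\mathcal F_{k+1}]-\mathbf E[\eta|\mathcal F_k]\big|^2.$$
Since $d_{k+1}$ is a martingale increment, $\mathbf E\langle d_{k+1},\eta\rangle\le\sqrt{w_{k+1}\Delta_k}$.

Condition on $\mathcal F_k$, so that $\eta$ is a function of $\xi_k$. Let $\xi_k'=(z',a_k')$ be a second copy of $\xi_k$, and put $\Psi=\langle\eta(\xi_k),\eta(\xi_k')\rangle$. We compare two couplings of the copies. Under $\mathbf E_{\rm pair}$ they are conditionally independent and identically distributed given $U_{k+1}$. Under $\mathbf E_{\rm ind}$ they are independent. Then $\Delta_k$ is the average over $\mathcal F_k$ of $\mathbf E_{\rm pair}\Psi-\mathbf E_{\rm ind}\Psi$.

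Apply the Donsker–Varadhan inequality to $\Psi/\beta_k$, and use $e^y-1\le y+y^2+e^y\mathbf 1\{y>1\}$. This gives
$$\mathbf E_{\rm pair}\Psi-\mathbf E_{\rm ind}\Psi\le\beta_kI(\xi_k;\xi_k')+\frac{\mathbf E_{\rm ind}\Psi^2}{\beta_k}+\beta_k\mathbf E_{\rm ind}\,e^{\Psi/\beta_k}\mathbf 1\{\Psi>\beta_k\},\tag{18}$$
where the information is computed in the first coupling.

By Fact 1(iii), the first term of (18) has average at most
$$\beta_k\frac{K^2}{M^2}J_{k+1}\le4K'K^2\kappa^2\frac{J_{k+1}}{h_{k+1}}.$$
By (15), these sum to at most $C(\kappa^2+\kappa T)$.

For the second term, $\mathbf E[\eta\eta^T|\mathcal F_k]\preceq Q_k\Gamma_kQ_k$. Hence
$$\mathbf E_{\rm ind}\Psi^2=\operatorname{tr}\big(\mathbf E[\eta\eta^T|\mathcal F_k]^2\big)\le\sum_{\lambda\le\theta_k}\lambda^2.$$
By Fact 2, the averaged second terms sum to at most $C_0RT/M=C_0\kappa T$.

For the third term, $\Psi/\beta_k\le A^2$. If $\Psi>\beta_k$, then $\chi_k=1$ and $|\langle z,Q_kz'\rangle|>R/A^2$. Fix $z'$, and note that $|Q_kz'|\le\sqrt R$ and $(\sqrt R/A^2)^\alpha\ge A^4$. By (7) and the definition of $\chi_k$, the event $\Psi>\beta_k$ has probability at most $2e^{A^2+1-A^4}$ in the independent coupling. The third term is therefore at most
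$$2K'R^2e^{2A^2+1-A^4}\le CR^{-2}.$$
There are at most $R$ values of $k$, and $R^{-1}\le A^{-4}\le\tau^{-4}\le\kappa^2$. So the third terms sum to at most $C\kappa^2$.

Thus $\sum_k\Delta_k\le C(\kappa^2+\kappa T)$. By Cauchy–Schwarz, the last term of (17) contributes at most $C\sqrt{\kappa^2+\kappa T}$ to $S$.

Altogether $S\le T/8+C\sqrt{\kappa^2+\kappa T}$. Substituting in (16) gives $T\le C\kappa$. Together with step 5, this proves (b). ∎

## Appendix B: Proof of Facts

### A. Proof of Fact 1

Keep the channel from $\omega$ to $\xi$ fixed. For a law $\nu$ of $\omega$, define
$$\Phi(\nu)=h|\mathbb E_\nu v|^2-sH_\nu(\xi)+H_\nu(\omega).$$
This function is continuous on a simplex, so the convex hull of its graph is compact. Among all finite decompositions $\sum_up_u\nu_u$ of the law of $\omega$, there is therefore one that maximizes $\sum_up_u\Phi(\nu_u)$. Let $U$ be its label, generated from $\omega$.

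The gain over the trivial decomposition equals
$$h\,\mathbf E\big|\mathbf E[v|U]-\mathbf Ev\big|^2+sI(\xi;U)-I(\omega;U).$$
It is nonnegative, which proves (13).

Now condition on a value of $U$. By maximality, no further decomposition has positive gain. So for every finite-valued $V$ that is conditionally independent of $\xi$ given $\omega$,
$$h\,\mathbf E\big|\mathbf E[v|V]-\mathbf Ev\big|^2+sI(\xi;V)\le I(\omega;V).\tag{19}$$

Let $g(\omega)$ have mean zero, and take $V=\pm1$ with conditional probabilities $(1\pm\varepsilon g(\omega))/2$. The terms of order $\varepsilon^2$ in (19) give
$$2h|\mathbf E\,gv|^2+s\,\mathbf E\big(\mathbf E[g|\xi]\big)^2\le\mathbf Eg^2.$$
Taking $g=\langle u,v-\mathbf Ev\rangle$ for a unit vector $u$ proves (i). The same inequality shows that $g\mapsto\mathbf E[g|\xi]$ has squared norm at most $1/s$ on mean-zero functions. So does its adjoint, which is (ii).

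For (iii), take conditionally independent copies $(\omega,\xi)$ and $(\omega',\xi')$ given $U'$. They form a Markov chain $\xi-\omega-U'-\omega'-\xi'$. Apply (19) to $(\omega,\xi)$ with $V=\xi'$, and then to $(\omega',\xi')$ with $V=\omega$:
$$I(\xi;\xi')\le\frac{I(\omega;\xi')}s\le\frac{I(\omega;\omega')}{s^2}\le\frac{I(\omega;U')}{s^2}.\qquad∎$$

### B. Proof of Fact 2

Let $\varphi_\theta(\lambda)=(\sqrt{\lambda+\theta}-\sqrt\theta)^2$. It is convex and increasing in $\lambda\ge0$, decreasing in $\theta$, and lies between $0$ and $\lambda$.

The difference $\varphi_{1/2}(\lambda)-\varphi_1(\lambda)$ is positive for $\lambda>0$. It is asymptotic to $\lambda^2/4$ at zero and to $(2-\sqrt2)\sqrt\lambda$ at infinity. By continuity and homogeneity, there is an absolute constant $C_0$ such that
$$\min(\sqrt{\lambda\theta},\lambda^2/\theta)\le C_0\big(\varphi_{\theta/2}(\lambda)-\varphi_\theta(\lambda)\big).$$

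The map $\Gamma\mapsto\operatorname{tr}\varphi_\theta(\Gamma)$ is convex and monotone on positive semidefinite matrices. By Jensen's inequality,
$$\mathbf E\operatorname{tr}\varphi_{\theta_k/2}(\Gamma_k)\le\mathbf E\operatorname{tr}\varphi_{\theta_{k+1}}(\Gamma_{k+1}).$$
The sum in Fact 2 is therefore bounded by a telescoping sum, which is at most $C_0\mathbf E\operatorname{tr}\varphi_{\theta_N}(\Gamma_N)\le C_0\mathbf E\operatorname{tr}\Gamma_N$. ∎
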